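\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ot}{\widetilde{O}}

\title{Submodular Minimization with Delayed Feedback:\\
Logarithmically Many Values Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor of two, how many function values per round are
needed for near-optimal regret in online submodular minimization. On $n$
elements and $T$ rounds, the standard algorithm with $O(\sqrt{nT})$ regret reads
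$n$ values of every loss, and a constant number of values forces
$\Omega(n\sqrt T)$ regret. We show that about $2\log_2 n$ adaptively chosen
values give $\Ot(\sqrt{nT})$ regret, and that about $\log_2 n$ are necessary.
More generally, with $k$ values per loss, average delay $\bar d$ and comparators
of path length $P$, we obtain the regret
$\Ot\big(\sqrt{(n+P)(\bar d+n2^{-k/2})T}\big)$. We prove a lower bound of the
same form with $2^{-k}$ in place of $2^{-k/2}$. The key is an unbiased estimator
of any greedy subgradient of the Lov\'asz extension, which uses $O(\log n)$
values, needs no preprocessing and has a polylogarithmic second moment. The same
idea improves the classical offline problem. A submodular function with integer
values in $[-M,M]$ can be minimized deterministically with $\Ot(nM)$ queries. The
previous bounds that are nearly linear in $n$ were $\Ot(nM^3)$ for deterministic
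algorithms and $\Ot(nM^2)$ for randomized ones.
\end{abstract}

\section{Introduction}

Online submodular minimization \citep{HK12} is a basic model of repeated
combinatorial decisions with nonlinear costs. In round $t\in[T]$ a player picks
$S_t\subseteq[n]$ and pays $f_t(S_t)$, where $f_t$ is submodular. To allow for a
changing environment, we measure the player against a sequence of sets:
\begin{equation}\label{eq:regret}
\Reg(U_{1:T})=\sum_{t=1}^T\big(f_t(S_t)-f_t(U_t)\big),
\qquad\text{where}\quad \sum_{t=1}^{T-1}|U_t\triangle U_{t+1}|\le P .
\end{equation}
The integer $P$ bounds the path length, and $P=0$ gives the static regret.

\citet{Lin22} and \citet{YWZ25} study this game, and a nonsubmodular extension
of it, when the feedback on $f_t$ is delayed by $d_t$ rounds. Let $\bar d$ be the
average delay and $d$ the largest one. \citet{YWZ25} obtain the static regret
$O(\sqrt{n\bar dT})$ by reading $n$ values of each loss. From a single value they
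obtain $O(n\bar d^{1/3}T^{2/3})$ or $O(n(T^{2/3}+\sqrt{dT}))$. They ask for a
bound in which $\bar d$ is separated from the cost of limited feedback, and for a
treatment of non-stationary environments.

Behind these results is a more basic question: \emph{how much of each loss must
the player see in order to do as well as with full information?} A constant
number of values is not enough \citep{Ito19}. Reading $k$ values by sampling
coordinates of the subgradient gives $O(n\sqrt{T/k})$ regret, which reaches the
full-information rate only at $k=\Omega(n)$. The fast subgradient samplers of
offline optimization \citep{CLSW17,ALS20} do not help. They first spend
$\Omega(n)$ queries on the function and then amortize this cost over many steps,
whereas an online player meets a new function in every round.

We show that the answer is $\Theta(\log n)$. Our estimator rests on two facts.
First, if two orders of the ground set agree on a subset, then on that subset the
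difference of their greedy subgradients is dominated by the increments of a
\emph{monotone} function that costs two queries to evaluate. Radix sort joins any
two orders by logarithmically many such steps. Second, in a uniformly random
order, adjacent blocks of a greedy subgradient have little cancellation. Both
facts make binary search possible for a function that is not monotone.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Values per loss & Reference & Regret\\
\midrule
$n$ & \citet{YWZ25}, $P=0$ & $O(\sqrt{n\bar dT})$\\
constant $k\ge2$ & \citet{Ito19}, i.i.d.\ losses, no delay & $\Theta(n\sqrt T)$\\
$k\ge2$ & \textbf{Theorem \ref{thm:upper}} & $\Ot(\sqrt{(n+P)(\bar d+n2^{-k/2})T})$\\
$O(\log^4n)$ & \textbf{Theorem \ref{thm:upper}} & $O(\sqrt{(n+P)\bar dT})$\\
$k\ge1$ & \textbf{Theorem \ref{thm:lower}}, $d_t=d$ & $\Omega(\sqrt{(n+P)(d+n2^{-k})T})$\\
\midrule
Offline, integer values & Reference & Queries\\
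\midrule
deterministic & \citet{CLSW17} & $\Ot(nM^3)$\\
randomized & \citet{ALS20} & $\Ot(nM^2)$\\
cutting planes & \citet{LSW15} & $\Ot(n^2)$\\
deterministic & \textbf{Theorem \ref{thm:offline}} & $\Ot(nM)$\\
\bottomrule
\end{tabular}
\caption{Bounds for submodular functions. The regret bounds are stated for
$|f_t|\le1$ and large $T$. The notation $\Ot$ hides powers of $\log n$ and
$\log M$.}\label{tab:1}
\end{table}

Our contributions, listed in Table \ref{tab:1}, are the following.
\begin{itemize}
\item We construct an unbiased subgradient estimator for an arbitrary bounded
submodular function. It makes $O(\log n)$ queries and has second moment
$O(\log^3n)$.
\item We give upper and lower bounds on the minimax regret in terms of the
horizon, dimension, delay, path length and query budget. They differ only in
logarithmic factors and a factor of two in $k$. The analysis also answers both
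questions of \citet{YWZ25} in their own model.
\item We give a deterministic algorithm that minimizes an integer-valued
submodular function with $\Ot(nM)$ queries. This is subquadratic whenever
$M\le n^{1-\Omega(1)}$.
\end{itemize}

\section{Related Work}

\subsection{Online Submodular and Nonsubmodular Minimization}
\citet{HK12} prove the regret bounds $O(\sqrt{nT})$ under full information and
$O(nT^{2/3})$ under bandit feedback. Through the Lov\'asz extension, bandit convex
optimization gives $\sqrt T$ static regret from one value, with a larger power of
$n$ \citep{FHLM24,BJLR26}. \citet{FBS26} study dynamic regret from one value.
\citet{EJ20} introduce the nonsubmodular class that \citet{Lin22} and
\citet{YWZ25} treat online.

The work closest to our online results is that of \citet{Ito19}, who considers
$k$ simultaneous queries to each of $T$ i.i.d.\ submodular functions. His bounds
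match for constant $k$. As $k$ grows, his upper bound decreases polynomially and
his lower bound exponentially. We show that the exponential decrease can be
attained when the queries to a loss are adaptive. The term $2^{-k}$ in our lower
bound is essentially his.

\subsection{Offline Submodular Minimization}
Cutting plane methods minimize a submodular function with $\Ot(n^2)$ queries
\citep{LSW15,Jiang22}, and \citet{EN26} attain this in strongly polynomial time.
\citet{CLSW17} and \citet{ALS20} obtain bounds that are nearly linear in $n$. They
observe that the subgradient changes with a fixed sign pattern when some
coordinates move in one direction, and they locate the changes by binary search.
We use this idea too. Their cost, however, grows with the number of coordinates
that move, which ties them to gradient descent with sparse steps. The cost of our
search does not depend on that number.

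\subsection{Delayed Feedback}
The rate $\sqrt{\bar dT}$ for gradient descent is due to \citet{QK15}, and the
device of processing feedback in its order of arrival appears in \citet{JGS16}.
For bandit convex optimization, \citet{Wan24} and \citet{RAR26} separate the delay
from the variance of the estimator. \citet{QJEZ26} study dynamic regret under
delays. Our Lemma \ref{lem:ogd} is a short version of such arguments for the cube.

\section{Preliminary}

\subsection{Definitions and Assumptions}
Throughout, $n\ge2$. We write $\chi_S$ for the indicator vector of $S$ and $e_i$
for the $i$-th unit vector. We also write $g(S)=\sum_{i\in S}g_i$ and
$a_\pm=\max\{\pm a,0\}$.

\begin{definition}
For a set function $f$ on a ground set $V$, let $f(A\mid S)=f(S\cup A)-f(S)$. The
function is \emph{submodular} if $f(i\mid A)\ge f(i\mid B)$ whenever
$A\subseteq B$ and $i\notin B$.
\end{definition}

\begin{ass}\label{ass:sub}
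The function $f$ is submodular, $f(\emptyset)=0$, and $|f(S)|\le L$ for all $S$.
\end{ass}

No monotonicity is assumed. The next assumption is that of \citet{YWZ25}. It is
used only in Corollary \ref{cor:nonsub}.

\begin{ass}\label{ass:non}
We have $f=\bar f-\underline f$, where both parts are nondecreasing and vanish at
$\emptyset$, and $\bar f+\underline f\le L$. For $A\subseteq B$ and $i\notin B$, we
have $\bar f(i\mid A)\ge\alpha\bar f(i\mid B)$ and
$\underline f(i\mid B)\ge\beta\underline f(i\mid A)$.
\end{ass}

\subsection{Lov\'asz Extension and Greedy Vectors}
\begin{definition}
For an order $\pi$ of $V$, the \emph{greedy vector} $g^\pi$ has the entries
$g^\pi_i=f(i\mid\{j: j\text{ precedes }i\})$. The \emph{Lov\'asz extension} at
$x\in[0,1]^V$ is $\hat f(x)=\E f(\{i:x_i\ge\tau\})$, where $\tau$ is uniform on
$(0,1]$.
\end{definition}

The sum of $g^\pi$ over an interval of $\pi$ is the difference of the values of
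two prefixes. It therefore costs two queries.

\begin{lemma}[\citealp{Edm70,Lov83}]\label{lem:greedy}
If $\pi$ lists the coordinates of $x$ in nonincreasing order, then
$\hat f(x)=\langle g^\pi,x\rangle$. Under Assumption \ref{ass:sub}, every order
$\pi$ satisfies
\[
g^\pi(S)\le f(S),\qquad \langle g^\pi,y\rangle\le\hat f(y),\qquad \|g^\pi\|_1\le3L
\]
for all $S\subseteq V$ and $y\in[0,1]^V$.
\end{lemma}

The last bound follows from the first, since
$\|g^\pi\|_1=2g^\pi(\{i:g^\pi_i>0\})-f(V)$. Under Assumption \ref{ass:non} we have
instead
\begin{equation}\label{eq:nonsub}
g^\pi(S)\le\tfrac1\alpha\bar f(S)-\beta\underline f(S),\qquad\|g^\pi\|_1\le L .
\end{equation}
The first inequality is due to \citet{EJ20}; see also Proposition 3.1 of
\citet{Lin22}. The second holds because both parts are nondecreasing.

\subsection{Problem Setup}
The losses $f_t$ and the delays $d_t\ge1$ are fixed in advance, and
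$\bar d=\frac1T\sum_td_t$. At the end of round $t+d_t-1$, the player may make $k$
value queries to $f_t$. Each query may depend on all earlier answers. The player
learns nothing else about $f_t$, so reading $f_t(S_t)$ counts as a query. Bandit
feedback is a special case of $k=1$, and the full-information algorithms cited
above use $k=n$. The step size is tuned with $L$, $T$, $P$ and $\bar d$.

\section{Main Results}
We first describe the estimator, then apply it to the delayed game, and finally
turn to a single fixed function. All proofs are in the appendix.

\subsection{A Subgradient from Logarithmically Many Values}
If $f$ is nondecreasing, then $g^\pi\ge0$, and bisection on prefix values samples
$i$ with probability proportional to $g^\pi_i$. In general, cancellation defeats
this method.

\begin{example}
Let $v$ immediately follow $u$ in $\pi$. Consider the function that equals $1$
when $S$ separates $u$ from $v$ and $0$ otherwise, and the function
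$\mathbf 1[u\in S]-\mathbf 1[v\in S]$. Both have $g^\pi=e_u-e_v$, and both vanish on
all prefixes of $\pi$ but one.
\end{example}

We therefore have to query sets that are far from the prefixes of $\pi$. The
first tool lets us move between orders. For $U\subseteq V$ and $A\subseteq U$, put
$\bar U=V\setminus U$ and
\[
\Psi_U(A)=f(A)+f(\bar U)-f(A\cup\bar U).
\]

\begin{lemma}\label{lem:inter}
Under Assumption \ref{ass:sub}, let the orders $\rho$ and $\rho'$ induce the same
order on $U$. For $i\in U$, let $A_i$ be the set of its predecessors in $U$, and
let $w_i=\Psi_U(A_i\cup\{i\})-\Psi_U(A_i)$. Then
\[
|g^{\rho'}_i-g^\rho_i|\le w_i\quad\text{for all }i\in U,
\qquad\sum_{i\in U}w_i=\Psi_U(U)\le3L .
\]
\end{lemma}

The weights $w_i$ are nonnegative and their prefix sums are values of $\Psi_U$,
so bisection applies to them. By \emph{moving $U$ to the front} of an order, we
mean listing $U$ before $\bar U$ while keeping the order inside each of the two
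sets. Lemma \ref{lem:inter} then applies to both $U$ and $\bar U$. If $|V|=2^h$,
radix sort turns any order into $\pi$ with $h$ such moves.

It remains to estimate the greedy vector of one order of our choice. Let
$|V|=2^h$, let $\sigma_0$ be a uniformly random order, and write $g=g^{\sigma_0}$.
Repeated halving of $\sigma_0$ gives a binary tree of intervals, with root $V$ at
depth $0$. For a node $B$ with left child $B_0$ and right child $B_1$, define its
\emph{cancellation} by
\[
c_B=\begin{cases}\min\{|g(B_0)|,|g(B_1)|\}&\text{if }g(B_0)g(B_1)<0,\\
0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:cancel}
Under Assumption \ref{ass:sub}, for every $0\le j<h$,
\[
\E\Big[2^j\sum_{B\text{ at depth }j}c_B^2\Big]\le8(j+1)L^2 .
\]
\end{lemma}

Thus the cancellation at each depth can be estimated from one uniformly random
node. To pass from a node to an element, we use the following walk.
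$\textsc{Descend}(C)$ starts at a node $C$ with $s=\sgn g(C)\ne0$. From the current
node it moves to a child $C'$ with probability proportional to $(s\,g(C'))_+$, and
it returns the leaf that it reaches. Every visited node has sign $s$, so the walk
is well defined. Each step costs one new query.

Algorithm \ref{alg:est} combines the two tools. In each option we set $v=0$ if
the scalar $f(V)$, $c_B$ or $\Psi_U(U)$ vanishes.

\begin{algorithm}[t]
\caption{Subgradient estimator}\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE A value oracle for $f$ on $V$ with $|V|=2^h$ and $h\ge1$, and an order $\pi$
\STATE Draw a uniformly random order $\sigma_0$, and write $g=g^{\sigma_0}$
\STATE For $j\in[h]$, let $Z_j$ be the set of elements whose position in $\pi$,
counted from $0$, has its $j$-th lowest bit equal to $0$. Obtain $\sigma_j$ from
$\sigma_{j-1}$ by moving $Z_j$ to the front
\STATE Execute one of the following $4h+1$ options, chosen uniformly at random
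\STATE \quad(a) One option: set $v=f(V)\,e_{\textsc{Descend}(V)}$
\STATE \quad(b) One option for each $0\le j<h$ and $b\in\{0,1\}$: draw a uniform node
$B$ at depth $j$, and set $v=2^jc_B\sgn(g(B_b))\,e_{\textsc{Descend}(B_b)}$
\STATE \quad(c) One option for each $j\in[h]$ and $U\in\{Z_j,\bar Z_j\}$: take the
weights of Lemma \ref{lem:inter} for $\sigma_{j-1}$ and $\sigma_j$, draw $i\in U$
with probability $p_i=w_i/\Psi_U(U)$ by bisection, and set
$v=(g^{\sigma_j}_i-g^{\sigma_{j-1}}_i)\,e_i/p_i$
\RETURN $(4h+1)v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
Under Assumption \ref{ass:sub}, for every $k\ge2$ and every order $\pi$ of $[n]$,
one can compute in polynomial time, from at most $k$ values of $f$, a random
vector $\hat g$ with
\[
\E\hat g=g^\pi,\qquad
\E\|\hat g\|_2^2\le\nu_k=O\big(L^2(1+n2^{-k/2})\log^3n\big).
\]
There is an absolute constant $C$ such that one can take $\nu_k=O(L^2)$ when
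$k\ge C\log^4n$.
\end{theorem}

\begin{remark}
The exact vector $g^\pi$ can have squared norm of order $L^2$. For any method
whose guarantee depends only on the mean and second moment of its gradients,
polylogarithmically many values are therefore as good as all $n$.
\end{remark}

\subsection{Results for Delayed Feedback}
Algorithm \ref{alg:ogd} is projected gradient descent with one step for each
estimate that arrives. Here $\Pi$ clips every coordinate to $[0,1]$.

\begin{algorithm}[t]
\caption{Delayed gradient descent with $k$ values per loss}\label{alg:ogd}
\begin{algorithmic}[1]
\REQUIRE Step size $\eta$ and a point $y\in[0,1]^n$
\FOR{$t=1$ to $T$}
\STATE Set $x_t=y$, and let $\pi_t$ list its coordinates in nonincreasing order
\STATE Play $S_t=\{i:x_{t,i}\ge\tau_t\}$, with $\tau_t$ uniform on $(0,1]$
\FOR{each $s$ with $s+d_s-1=t$, in increasing order}
\STATE Compute $\hat g_s$ by applying Theorem \ref{thm:est} to $f_s$ and $\pi_s$
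\STATE Set $y\leftarrow\Pi(y-\eta\hat g_s)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let every loss satisfy Assumption \ref{ass:sub}, and let $k\ge2$. With
$\eta=\sqrt{\frac{n+P}{6(\nu_k+9L^2\bar d)T}}$, Algorithm \ref{alg:ogd} ensures
\[
\E[\Reg(U_{1:T})]\le4\sqrt{(n+P)(\nu_k+9L^2\bar d)T}
=\Ot\Big(L\sqrt{(n+P)(\bar d+n2^{-k/2})T}\Big)
\]
for every comparator sequence of path length at most $P$. If $k\ge C\log^4n$, the
bound is $O\big(L\sqrt{(n+P)\bar dT}\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $P\ge0$ and $d_t=d\le T$ for all $t$. For every randomized player
there are losses satisfying Assumption \ref{ass:sub} and comparators of path
length at most $P$ such that
\[
\E[\Reg(U_{1:T})]=\Omega\Big(L\min\Big\{T,\sqrt{(n+P)(d+n2^{-k})T}\Big\}\Big).
\]
\end{theorem}

\begin{remark}
Take $d=1$, $P=0$ and $T\ge n^2$. The regret $\Ot(L\sqrt{nT})$ is then attained with
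at most $2\log_2n+8$ values per loss, and it requires $\log_2n-O(\log\log n)$ values.
With $O(\log^4n)$ values and equal delays, the two theorems match up to a constant
in all of $n$, $P$, $d$ and $T$.
\end{remark}

\begin{remark}
Suppose that the losses are i.i.d.\ and not delayed, and that we output $S_t$ for
a uniformly random $t$. This minimizes the mean function to expected error
$\epsilon L$ with $O(n\epsilon^{-2}\log^4n)$ queries in total. Sampling coordinates
uniformly, or computing full subgradients, takes $O(n^2\epsilon^{-2})$ queries.
\end{remark}

The analysis of Algorithm \ref{alg:ogd} works for any unbiased estimator, so it
also covers the model of \citet{YWZ25}. Let $\Reg_{\alpha,\beta}$ be
\eqref{eq:regret} with $f_t(U_t)$ replaced by
$\frac1\alpha\bar f_t(U_t)-\beta\underline f_t(U_t)$.

\begin{cor}\label{cor:nonsub}
Let every loss satisfy Assumption \ref{ass:non}.
\begin{enumerate}
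\item[(i)] If only the delayed value $f_t(S_t)$ is observed, one can ensure
\[
\E[\Reg_{\alpha,\beta}(U_{1:T})]
=O\Big(Ln^{2/3}(n+P)^{1/3}T^{2/3}+L\sqrt{(n+P)\bar dT}\Big).
\]
\item[(ii)] If $\bar f_t$ and $\underline f_t$ can be queried separately, then
$O(\log n)$ queries per loss remove the first term.
\end{enumerate}
\end{cor}

\begin{remark}
For $P=0$ and $L=1$, part (i) gives $O(nT^{2/3}+\sqrt{n\bar dT})$. This is the
decoupled average-delay bound that \citet{YWZ25} ask for, and general $P$ covers
non-stationary environments. Part (ii) applies to structured sparse learning,
where $\bar f_t$ is a known regularizer.
\end{remark}

\subsection{Result for a Fixed Function}
If $f$ is integer-valued, then so are the weights of Lemma \ref{lem:inter}, and
at most $3L$ of them are nonzero. Bisection finds all of these. Once one greedy
vector is known, any other can therefore be computed \emph{exactly} at small cost,
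and a cutting plane method can replace gradient descent.

\begin{theorem}\label{thm:offline}
Let $M\ge1$ be given, and let $f:2^{[n]}\to\mathbb Z\cap[-M,M]$ be submodular with
$f(\emptyset)=0$. A deterministic algorithm finds a minimizer of $f$ with
\[
O\big(nM\log n\,\log(2M)\,\log(nM)\big)
\]
value queries and polynomially many arithmetic operations. The queries can be
issued in $\Ot(n)$ batches.
\end{theorem}

\begin{remark}
Suppose that $f_t=f$ for all $t$ and that only $f(S_t)$ is observed, with delays at
most $d$. By playing each batch and waiting for its answers, the player finds a
minimizer within $\Ot(n(M+d))$ rounds and has no further regret.
\end{remark}

\section{Conclusion and Future Work}
Logarithmically many values of a submodular function determine a good unbiased
subgradient. As a result, they are necessary and sufficient for the
full-information regret up to logarithmic factors, and the upper bound extends to
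arbitrary delays and moving comparators. The same technique minimizes
integer-valued submodular functions deterministically with $\Ot(nM)$ queries.

Several questions are left open. The exponents $k/2$ and $k$ in Theorems
\ref{thm:upper} and \ref{thm:lower} do not match. Our queries to a loss are
adaptive, and we do not know whether simultaneous queries can attain the same
regret. The term $T^{2/3}$ in Corollary \ref{cor:nonsub} comes from the classical
one-point estimator, and we do not claim that it is optimal. Finally, Theorem
\ref{thm:offline} uses integrality. It does not give $\Ot(n/\epsilon)$ queries for
approximate minimization of real-valued functions.

\appendix

\section{Proof of Lemma \ref{lem:inter}}
In either order, the set of all predecessors of $i$ contains $A_i$ and is
contained in $A_i\cup\bar U$. By submodularity, both $g^\rho_i$ and $g^{\rho'}_i$ lie
in the interval
\[
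\big[f(i\mid A_i\cup\bar U),\ f(i\mid A_i)\big],
\]
whose length is $w_i$. Since $\Psi_U(\emptyset)=0$, the weights telescope to
$\Psi_U(U)=f(U)+f(\bar U)-f(V)\le3L$. \qed

\section{Proof of Lemma \ref{lem:cancel}}
We start with two deterministic bounds. Let $W\subseteq V$. Let the sets $X_l$
partition $W$, and let the sets $Y_l$ partition $V\setminus W$. For every index set
$I$, submodularity gives
\[
\sum_{l\in I}f(X_l\mid W\setminus X_l)\le f(W)-f\Big(W\setminus\bigcup_{l\in I}X_l\Big),
\qquad
\sum_{l\in I}f(Y_l\mid W)\ge f\Big(\bigcup_{l\in I}Y_l\Bigm|W\Big).
\]
Taking the positive terms in the first sum and the negative terms in the second,
we obtain
\begin{equation}\label{eq:sums}
\sum_lf(X_l\mid W\setminus X_l)_+\le2L,\qquad\sum_lf(Y_l\mid W)_-\le2L .
\end{equation}

There are $r=2^{j+1}$ nodes at depth $j+1$, which we call blocks. Fix a position
at depth $j$. The children $B_0$ and $B_1$ of the node $B$ at this position are the
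blocks number $a$ and $a+1$, for some $1\le a<r$. Let $W$ be the union of the first
$a$ blocks. Then
\[
g(B_0)=f(B_0\mid W\setminus B_0),\qquad g(B_1)=f(B_1\mid W).
\]
Given $W$, the orders inside and outside $W$ are independent and uniform. Hence
these two quantities are conditionally independent. Moreover, the $a$ blocks
inside $W$ are exchangeable, and so are the $r-a$ blocks outside. By
\eqref{eq:sums},
\begin{equation}\label{eq:plusminus}
\E\big[g(B_0)_+\,g(B_1)_-\big]\le\frac{2L}{a}\cdot\frac{2L}{r-a}.
\end{equation}

For the other sign pattern, let $S=W\setminus B_0$. Submodularity gives
\[
g(B_0)_-\,g(B_1)_+=f(B_0\mid S)_-\,f(B_1\mid S\cup B_0)_+
\le f(B_0\mid S\cup B_1)_-\,f(B_1\mid S)_+ .
\]
The right side is the product in \eqref{eq:plusminus} for the order in which $B_0$
and $B_1$ are exchanged. That order is also uniform, so the same bound holds for
its expectation.

Since $c_B^2\le g(B_0)_+g(B_1)_-+g(B_0)_-g(B_1)_+$, summing over the positions gives
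\[
\E\sum_{B\text{ at depth }j}c_B^2\le\sum_{a=1}^{r-1}\frac{8L^2}{a(r-a)}
=\frac{16L^2}{r}\sum_{a=1}^{r-1}\frac1a\le\frac{16L^2(j+1)}{r}.
\]
Multiplying by $2^j=r/2$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:est}}
We first analyze Algorithm \ref{alg:est} on $2^h$ elements, and then treat general
$n$ and $k$.

\paragraph{Mean.}
Condition on $\sigma_0$. For a node $C$, let $q_C=\E e_{\textsc{Descend}(C)}$ if
$g(C)\ne0$, and let $q_C=0$ otherwise. We claim that every internal node $B$
satisfies
\begin{equation}\label{eq:node}
g(B_0)q_{B_0}+g(B_1)q_{B_1}-g(B)q_B=c_B\sum_{b\in\{0,1\}}\sgn(g(B_b))\,q_{B_b}.
\end{equation}
If $g(B_0)g(B_1)\ge0$, both sides vanish by the definitions of the walk and of
$c_B$. Otherwise, assume by symmetry that $|g(B_0)|\ge|g(B_1)|$. Either $g(B)=0$, or
the walk from $B$ always moves to $B_0$. In both cases $g(B)q_B=g(B)q_{B_0}$. The
left side of \eqref{eq:node} is then $g(B_1)(q_{B_1}-q_{B_0})$, which equals the
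right side.

Sum \eqref{eq:node} over the internal nodes. The left sides telescope to
$g-f(V)q_V$. The right sides add up to the sum of the means of $v$ over the options
(b). Hence the means over the options (a) and (b) add up to $g^{\sigma_0}$.

By Lemma \ref{lem:inter}, $w_i=0$ implies $g^{\sigma_j}_i=g^{\sigma_{j-1}}_i$. So
option (c) has as its mean the restriction of $g^{\sigma_j}-g^{\sigma_{j-1}}$ to $U$.
By induction, $\sigma_j$ sorts the elements by the lowest $j$ bits of their
positions in $\pi$. Thus $\sigma_h=\pi$, and the means over the options (c) add up to
$g^\pi-g^{\sigma_0}$. The output therefore has mean $g^\pi$.

\paragraph{Second moment.}
The quantity $\E\|v\|_2^2$ is at most $L^2$ in option (a). It is at most $8hL^2$ in
each option (b) by Lemma \ref{lem:cancel}, and at most $9L^2$ in each option (c) by
Lemma \ref{lem:inter}. The second moment of the output is thus at most
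\begin{equation}\label{eq:moment}
(4h+1)(1+16h^2+18h)L^2\le175h^3L^2 .
\end{equation}

\paragraph{Queries.}
Options (a) and (b) make at most $h+2$ queries. Option (c) reads $f(U)$, $f(\bar U)$
and $f(V)$. It then makes $h-1$ bisection steps with two queries each, and four
more queries for the two greedy entries. The total is at most $2h+5$. The
algorithm does not need to know $L$.

\paragraph{General $n$ and $k$.}
Let
\[
h=\min\big\{\max\{0,\lfloor k/2\rfloor-3\},\ \lceil\log_2n\rceil\big\},
\qquad N=\lceil n/2^h\rceil\le1+16n2^{-k/2}.
\]
Append dummy elements that do not affect $f$, and cut $\pi$ into $N$ intervals of
length $2^h$. For an interval $I$ with set of predecessors $S_I$, define
$f_I(A)=f(A\mid S_I)$ for $A\subseteq I$, and let $L_I=\max_A|f_I(A)|$. The function
$f_I$ satisfies Assumption \ref{ass:sub} with the bound $L_I$. Its greedy vector for
the induced order is the restriction of $g^\pi$ to $I$.

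Choose $A_I\subseteq I$ with $|f_I(A_I)|=L_I$, and reorder every interval so that
$A_I$ comes first. The greedy vector $g'$ of the resulting order has
$|g'(A_I)|=L_I$ for all $I$. Hence $\sum_IL_I\le\|g'\|_1\le3L$.

Now pick $I$ uniformly, run Algorithm \ref{alg:est} on $f_I$, multiply the output
by $N$, and discard the dummy coordinates. Together with the query $f(S_I)$, this
takes at most $2h+6\le k$ queries. If $h=0$, we instead compute the single entry of
$I$ with two queries and multiply it by $N$. In both cases the result is unbiased.
By \eqref{eq:moment}, its second moment is at most
\[
175(h+1)^3N\sum_IL_I^2\le1575(h+1)^3NL^2 .
\]

Finally, let $h=\lceil\log_2n\rceil$ and average $h^3$ independent runs of
Algorithm \ref{alg:est}. This takes $O(\log^4n)$ queries, and the second moment is
at most $\|g^\pi\|_2^2+175L^2\le184L^2$. \qed

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:nonsub}}
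Let $g_t$ be the greedy vector of $f_t$ for $\pi_t$, and put $D=\bar dT$.

\begin{lemma}\label{lem:ogd}
Suppose that $\|g_t\|_1\le G$ for all $t$. Suppose that $\hat g_t$ is a function of
$x_t$ and of an independent random seed for round $t$, and that for every value of
$x_t$ it has mean $g_t$ and second moment at most $\nu$. With
$\eta=\sqrt{\frac{n+P}{6(\nu T+G^2D)}}$, the iterates of Algorithm \ref{alg:ogd}
satisfy
\[
\E\sum_{t=1}^T\langle g_t,x_t-\chi_{U_t}\rangle\le4\sqrt{(n+P)(\nu T+G^2D)}.
\]
\end{lemma}

\begin{proof}
Let $r_t=\min\{T,t+d_t-1\}$. Delivering all outstanding feedback at the end of
round $T$ changes no decision, so we may assume that $\hat g_t$ is used in round
$r_t$. Let $s_1,\dots,s_T$ be the order in which the estimates are used, and write
$y_{j+1}=\Pi(y_j-\eta\hat g_{s_j})$.

Define $b(t)$ by $s_{b(t)}=t$, and let $a(t)=1+|\{s:r_s<t\}|$. Then $x_t=y_{a(t)}$ and
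$a(t)\le b(t)$. These indices are deterministic. The seeds of the rounds
$s_1,\dots,s_{j-1}$ determine $y_1,\dots,y_j$, and hence $x_{s_j}$. Therefore the
vectors $\hat g_{s_j}-g_{s_j}$ form a martingale difference sequence.

With $u_t=\chi_{U_t}$, we split
\begin{equation}\label{eq:split}
\langle g_t,x_t-u_t\rangle
=\langle g_t,y_{b(t)}-u_{r_t}\rangle
+\langle g_t,y_{a(t)}-y_{b(t)}\rangle
+\langle g_t,u_{r_t}-u_t\rangle .
\end{equation}

\emph{First term.} Let $v_j=u_{r_{s_j}}$. Since $r_{s_j}$ is nondecreasing in $j$, we
have $\sum_j\|v_{j+1}-v_j\|_1\le P$. As in \citet{Zin03},
\[
2\eta\langle\hat g_{s_j},y_j-v_j\rangle
\le\|y_j-v_j\|_2^2-\|y_{j+1}-v_j\|_2^2+\eta^2\|\hat g_{s_j}\|_2^2 .
\]
For $y\in[0,1]^n$ and $v,v'\in\{0,1\}^n$ we have
$\|y-v'\|_2^2-\|y-v\|_2^2\le\|v'-v\|_1$. Summing over $j$ and taking expectations, the
first terms contribute at most $\frac{n+P}{2\eta}+\frac{\eta\nu T}{2}$.

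\emph{Second term.} Fix $t$, and write $a=a(t)$, $b=b(t)$ and $m_t=b-a$. Suppose that
$y_{b,i}>y_{a,i}$. Let $p\in[a,b)$ be the last index with $y_{p,i}\le y_{a,i}$. The
iterates $p+1,\dots,b$ are positive in coordinate $i$, so none of them is clipped
from below. Hence
\[
y_{b,i}-y_{a,i}\le y_{b,i}-y_{p,i}\le-\eta\sum_{j=p}^{b-1}\hat g_{s_j,i}.
\]
The case $y_{b,i}<y_{a,i}$ is symmetric. With
$N_q=\sum_{j=a}^{q-1}(\hat g_{s_j}-g_{s_j})$, we obtain
\[
|y_{b,i}-y_{a,i}|\le\eta\sum_{j=a}^{b-1}|g_{s_j,i}|+2\eta\max_{a\le q\le b}|N_{q,i}| .
\]
Doob's inequality gives $\sum_i\E\max_qN_{q,i}^2\le4m_t\nu$. It follows that
\[
\E\langle g_t,y_a-y_b\rangle\le G\big(\eta m_tG+4\eta\sqrt{m_t\nu}\big)
\le\eta(3G^2m_t+2\nu).
\]
If a round $s$ is counted in $m_t$, then $t\le r_s\le r_t$, so the intervals
$[s,r_s]$ and $[t,r_t]$ meet. Each unordered pair of rounds is counted at most once.
The number of pairs whose intervals meet is $\sum_s(r_s-s)\le D$. The second terms
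therefore contribute at most $\eta(3G^2D+2\nu T)$.

\emph{Third term.} It is at most $G$, and it vanishes unless $U_{r_t}\ne U_t$.
Assign each such round $t$ to the first $c\ge t$ with $U_{c+1}\ne U_c$. Then $r_t>c$,
so $d_t>c-t+1$. If $z_c$ rounds are assigned to $c$, their delays sum to at least
$z_c^2/2$. At most $P$ values of $c$ occur, so the Cauchy--Schwarz inequality gives
$\sum_cz_c\le\sqrt{2PD}$.

Altogether, the expected sum of \eqref{eq:split} is at most
\[
\frac{n+P}{2\eta}+3\eta(\nu T+G^2D)+G\sqrt{2PD}
\le(\sqrt6+\sqrt2)\sqrt{(n+P)(\nu T+G^2D)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:greedy}, we have $\E[f_t(S_t)\mid x_t]=\langle g_t,x_t\rangle$ and
$f_t(U_t)\ge g_t(U_t)$. Apply Lemma \ref{lem:ogd} with $G=3L$ and $\nu=\nu_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonsub}]
We use \eqref{eq:nonsub} and Lemma \ref{lem:ogd} with $G=L$.

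For (i) we use the estimator of \citet{HK12}. With probability $\mu$, play a
uniformly random one of the $n+1$ prefixes of $\pi_t$. Otherwise, play as in
Algorithm \ref{alg:ogd}. This adds at most $2L\mu$ to the expected loss of a round.
Suppose that the prefix of length $j$ is played, and let $p_j\ge\mu/(n+1)$ be its
probability. Set
\[
\hat g_t=\frac{f_t(S_t)}{p_j}\big(e_{\pi_t(j)}-e_{\pi_t(j+1)}\big),
\qquad\text{where }e_{\pi_t(0)}=e_{\pi_t(n+1)}=0 .
\]
This vector has mean $g_t$ and second moment at most $2L^2(n+1)^2/\mu$. The expected
regret is thus
\[
O\Big(L\mu T+Ln\sqrt{(n+P)T/\mu}+L\sqrt{(n+P)D}\Big).
\]
Take $\mu=(n^2(n+P)/T)^{1/3}$. If this exceeds $1$, the claim follows from the
trivial bound $2LT$.

For (ii), the greedy vectors of the two parts are nonnegative. Sample $i$ and $i'$
proportionally to them by bisection, and set
$\hat g_t=\bar f_t([n])e_i-\underline f_t([n])e_{i'}$. This vector has mean $g_t$ and
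norm at most $L$, so we may take $\nu=L^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We use random losses of the form $L\xi\,\mathbf 1[i\in S]$ with $\xi\in\{\pm1\}$, and
the zero loss in leftover rounds. It suffices to consider deterministic players.
We prove one bound for the delay and one for the query budget. The larger of the
two gives the theorem.

\paragraph{Delay.}
This is the blocking argument of \citet{WO02}. Form $R=\lfloor T/d\rfloor$ blocks of
$d$ rounds. Group them into $N=\min\{n+P,R\}$ segments of $q=\lfloor R/N\rfloor$
blocks each. The segments use the elements $1,\dots,n$ cyclically as $i$. Each block
uses one independent uniform sign $\xi$ in all of its rounds. No information on
this sign arrives before the block ends, so the expected loss of the player is
zero.

In each segment, let the comparator contain $i$ exactly when the signs of that
segment have a negative sum. The initial set serves the first $n$ segments, and
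each later segment needs at most one change. The path length is thus at most $P$.
A sum of $q$ uniform signs has expected negative part $\Omega(\sqrt q)$. The expected
regret is therefore
\[
\Omega(LdN\sqrt q)=\Omega(Ld\sqrt{NR})
=\Omega\big(L\min\{T,\sqrt{(n+P)dT}\}\big).
\]
If $n+P>T$, this already proves the theorem. From now on, let $n+P\le T$.

\paragraph{Query budget.}
Form $m=\lfloor P/n\rfloor+1\le T$ epochs of $\ell=\lfloor T/m\rfloor$ rounds, and let
\[
\epsilon=\min\Big\{\frac12,\ \frac{n}{4\sqrt{2^k\ell}}\Big\}.
\]
For each epoch draw an independent uniform $\theta\in\{\pm1\}^n$. In each round draw
$i$ uniformly, and let $\xi=\theta_i$ with probability $(1+\epsilon)/2$. The
comparator of the epoch is $U=\{i:\theta_i=-1\}$, so the path length is at most
$(m-1)n\le P$. The expected regret in round $t$ is
$\frac{L\epsilon}{n}\E|S_t\triangle U|$.

Fix an epoch and condition on the losses of all other epochs. Since the delays are
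equal, the losses are queried in their original order. Given the earlier answers,
the $k$ answers for $f_t$ are a function of $(i,\xi)$, and they lie in
$\{0,L\}^k\cup\{0,-L\}^k$. They therefore partition $[n]\times\{\pm1\}$ into at most
$2^{k+1}$ cells.

Let $\theta^{(l)}$ be $\theta$ with coordinate $l$ negated. Under every parameter, a
cell $C$ has probability at least $|C|/(4n)$. Passing from $\theta$ to $\theta^{(l)}$
changes this probability by at most $\epsilon/n$, and it changes it for at most $|C|$
values of $l$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence.
So the conditional divergences of one round, summed over $l$, are at most
\[
\sum_C|C|\cdot\frac{\epsilon^2}{n^2}\cdot\frac{4n}{|C|}\le\frac{2^{k+3}\epsilon^2}{n}.
\]
Let $\mathbb P_\theta$ be the law of all answers for the losses of the epoch. The
chain rule gives
\[
\frac1n\sum_{l=1}^n\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(l)}})
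\le\frac{2^{k+3}\epsilon^2\ell}{n^2}\le\frac12 .
\]
By Pinsker's and Jensen's inequalities, the total variation distance between
$\mathbb P_\theta$ and $\mathbb P_{\theta^{(l)}}$ is at most $1/2$ on average over $l$.
Every decision in the epoch is a function of these answers. Pairing $\theta$ with
$\theta^{(l)}$ therefore shows that
$\frac1n\sum_l\Pr[l\in S_t\triangle U]\ge\frac14$.

The expected regret is thus at least $m\ell L\epsilon/4\ge LT\epsilon/8$. Since
$m\ge(n+P)/(2n)$, we have $\ell\le2nT/(n+P)$. The bound is therefore
$\Omega\big(L\min\{T,\sqrt{(n+P)n2^{-k}T}\}\big)$. \qed

\section{Proof of Theorem \ref{thm:offline}}
We use the following result of \citet{Vai96}. There is a deterministic algorithm
that is given $r\in(0,1)$ and a separation oracle for a convex set
$K\subseteq[0,1]^n$ that contains a Euclidean ball of radius $r$. It queries a point
of $K$ within $O(n\log(n/r))$ oracle calls, and it uses polynomially many arithmetic
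operations per call.

\paragraph{Exact greedy vectors.}
Fix an order $\sigma$, and compute $g^\sigma$ once with $n$ queries. Suppose that
$g^\rho$ is known and that $\rho'$ is obtained from $\rho$ by moving a set $Z$ to the
front. For each $U\in\{Z,\bar Z\}$, the weights of Lemma \ref{lem:inter} are
nonnegative integers with sum at most $3M$. Halve $U$ recursively, and discard every
interval of total weight zero. At most $3M$ intervals survive at each depth. So
$O(M\log n)$ queries, in $O(\log n)$ batches, find all $i$ with $w_i>0$. We compute
$g^{\rho'}_i$ for these elements with two queries each. By Lemma \ref{lem:inter},
all other entries are unchanged.

\paragraph{Separation.}
Let $f^*=\min_Sf(S)$ and
\[
K=\{y\in[0,1]^n:\hat f(y)\le f^*+\tfrac12\}.
\]
By Lemma \ref{lem:greedy}, $\hat f$ is convex and $3M$-Lipschitz in the $\ell_\infty$
norm. Hence $K$ contains a cube of side $1/(6M)$ with one corner at the indicator
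of a minimizer. In particular, it contains a ball of radius $1/(12M)$.

A point outside $[0,1]^n$ is separated from $K$ by a facet of the cube. For
$x\in[0,1]^n$, put
\[
b=\lceil\log_2(16M)\rceil,\qquad z_i=\lfloor(2^b-1)x_i\rfloor,\qquad
\tilde x=z/(2^b-1).
\]
Then $\|x-\tilde x\|_\infty\le1/(15M)$. Start from $\sigma$, and for $j=1,\dots,b$ move
to the front the elements $i$ for which the $j$-th lowest bit of $z_i$ is $1$. The
resulting order $\pi$ lists $\tilde x$ in nonincreasing order. By the previous
paragraph, we obtain $g^\pi$ with $O(bM\log n)$ queries. Its partial sums are the
values of all prefixes of $\pi$, and we record the best prefix seen so far.

Suppose that no prefix of $\pi$ is a minimizer. By integrality,
$\hat f(\tilde x)\ge f^*+1$. For every $y\in K$ we then have
\[
\langle g^\pi,x\rangle\ge\hat f(\tilde x)-\frac{3M}{15M}\ge f^*+\frac45
>\hat f(y)\ge\langle g^\pi,y\rangle .
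\]
Thus $x\notin K$, and $g^\pi$ separates $x$ from $K$.

\paragraph{The algorithm.}
Run Vaidya's method with $r=1/(12M)$ for its prescribed $O(n\log(nM))$ calls, and
answer each call as above. Stop early if $g^\pi=0$ or if the method halts. As long as
no minimizer has been recorded, every answer is a valid separating hyperplane and
no queried point lies in $K$. By the guarantee of the method, this cannot last for
the whole run. The best recorded prefix is therefore a minimizer. The number of
queries is $n+O(n\log(nM)\cdot bM\log n)$, and the number of batches is
$O(n\log(nM)\cdot b\log n)$. \qed

\end{document}
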